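\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\rea{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of exponential stability for fully damped mechanical systems with strongly convex potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan-Zheng, Borja, and Scherpen derive tuning rules for passivity-based controllers from an exponential stability theorem. It concerns closed loops of mechanical form with strongly convex potential energy and positive definite damping. This note gives a short proof. The sum of the velocity and the potential gradient obeys a stable first-order equation driven by the velocity. Hence, its squared norm plus a multiple of the energy is a strict Lyapunov function on any given energy sublevel set. All trajectories converge at a common exponential rate, with a prefactor that depends on the initial energy. A scalar example shows that this dependence cannot be removed, so the global part of the original theorem is false if it is read with a uniform prefactor. Our proof does give a uniform prefactor under the additional bounds that the original argument uses tacitly.
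\end{abstract}

\section{Introduction}
Passivity-based control (PBC) stabilizes a mechanical system by reshaping its energy and adding damping. In many designs, the closed loop is again a mechanical system in port-Hamiltonian (pH) form, and its energy does not increase. However, the dissipation vanishes whenever the velocity does. Thus, exponential stability (ES) requires a further argument.

Two arguments are customary. The first linearizes the closed loop, shows that the resulting matrix is Hurwitz, and invokes Lyapunov's indirect method and LaSalle's invariance principle \cite{khalil}. It does not provide constants away from the equilibrium. The second adds a small cross term to the energy. Strict Lyapunov functions for controlled mechanical systems can be found in \cite{koditschek,acosta}, and the cross term between velocity and potential gradient is used for systems with unit mass in \cite{haraux,begout}. Chan-Zheng, Borja, and Scherpen \cite[Theorem 1]{source}, extending \cite{ecc}, apply this cross term to general PBC closed loops of mechanical form. They normalize the inertia matrix by a state-dependent Cholesky factor and compute the transformed pH structure. Then, they choose a parameter small enough both for the candidate to be positive and for a block matrix to pass a Schur complement test.

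Here, we work with the single vector
\begin{equation}\label{w}
w:=\dot q+\nabla U_d(q),
\end{equation}
which measures the deviation of the motion from the gradient flow of the potential $U_d$. This choice has precedents. The squared norm of such a vector appears in the energy used by Alvarez, Attouch, Bolte, and Redont \cite{alvarez} for systems with unit mass and Hessian-driven damping. For quadratic $U_d$, it is the sliding variable of Slotine and Li \cite{slotine}. A function of the form ``energy plus a square'' is also used in \cite{isneri}, for unit mass and scalar damping. Moreover, our estimate for $\norm{w}^2$ is a dissipation inequality of the kind that expresses detectability in \cite{sontag}. What we add is the observation that, in the equation for $w$, the Coriolis, gyroscopic, and damping terms merge into one input that never has to be computed.

The contributions of this note are the following.
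\begin{itemize}
\item[(i)] For strongly convex potential and positive definite damping, we prove ES and global convergence at a common exponential rate, with an energy-dependent prefactor. The proof uses no matrix factorization, Schur complement, linearization, or invariance principle, and it cites no stability theorem.
\item[(ii)] We show that the hypotheses of \cite[Theorem 1]{source} do not yield a prefactor that is uniform over all initial conditions.
\item[(iii)] We obtain a uniform prefactor, by the same proof, under additional global bounds. These hold whenever the constants in the proof of \cite{source} can be chosen independently of the state.
\end{itemize}

Section \ref{prel} fixes the model and the stability notions. Section \ref{main} contains the whole proof. Section \ref{uniform} examines the additional bounds, and Section \ref{conclusion} closes the note.

\textbf{Notation}: The symbol $\norm{\cdot}$ stands for the Euclidean norm and $I_n$ for the identity matrix. The relations $\succ$ and $\succeq$ refer to the usual order on symmetric matrices. For nonnegative functions, $f\asymp h$ on a set means that $h/c\leq f\leq ch$ there for some constant $c\geq1$. A dot denotes the derivative along the closed loop, regarded as a function of the state. As in \cite{source}, the data of the system are of class $C^2$.

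\textbf{Caveat}: arguments of functions are dropped once these have been introduced.

\section{Preliminaries and problem formulation}\label{prel}
This section recalls the closed loop and the statement to be proved.

\subsection{The target dynamics}
The state is $x=(q,p)\in\rea^n\times\rea^n$, and the closed loop studied in \cite{source} reads
\begin{equation}\label{sys}
\begin{aligned}
\dot q&=M^{-1}p,\\
\dot p&=-M_dM^{-1}\nabla_qH_d+(J_2-D_d)M_d^{-1}p,\\
H_d&=\tfrac12p^\top M_d^{-1}p+U_d.
\end{aligned}
\end{equation}
Here, $M(q)\succ0$ and $M_d(q)\succ0$ are the original and desired inertia matrices, $J_2(x)$ is skew-symmetric, and $D_d(x)\succeq0$ is the damping. The potential $U_d(q)$ has a local minimum at the desired configuration $q_\star$. After translating $q$ and subtracting a constant from $U_d$, we may take $q_\star=0$ and $U_d(0)=0$.

We use the abbreviations
\begin{equation*}
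\begin{aligned}
v&:=M^{-1}p, & D_c&:=MM_d^{-1}D_dM_d^{-1}M,\\
W&:=M^{-1}M_dM^{-1}, & P&:=v^\top D_cv.
\end{aligned}
\end{equation*}
Thus, $v=\dot q$ is the velocity, $W\succ0$, and the kinetic energy equals $\frac12v^\top W^{-1}v$. Since $J_2$ is skew-symmetric, \eqref{sys} gives the power balance
\begin{equation}\label{balance}
\dot H_d=-P\leq0.
\end{equation}

\subsection{Some stability properties}
The notions we need differ only in the quantifiers attached to the estimate
\begin{equation}\label{es}
\norm{x(t)}\leq k\,e^{-\lambda t}\norm{x(0)}\quad\text{for all }t\geq0.
\end{equation}

\begin{definition}\label{defes}
The origin is
\begin{itemize}
\item[(a)] \emph{exponentially stable} if \eqref{es} holds, for some $k,\lambda>0$, for all $x(0)$ in a neighborhood of the origin;
\item[(b)] \emph{exponentially stable in the large} \cite[Ch.~5]{miller} if there is $\lambda>0$ such that \eqref{es} holds on every bounded set of initial conditions, with $k$ depending on the set;
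\item[(c)] \emph{globally exponentially stable with uniform constants} \cite[Ch.~4]{khalil} if one pair $k,\lambda>0$ serves for all $x(0)\in\rea^{2n}$.
\end{itemize}
\end{definition}

\subsection{Problem formulation}
\begin{assumption}\label{ass1}
The potential is strongly convex, that is, $\nabla^2U_d\succeq mI_n$ for some $m>0$. Moreover, $D_d(x)\succ0$ for every $x$.
\end{assumption}

Theorem 1 of \cite{source} makes Assumption \ref{ass1} and also takes $M$, $M^{-1}$, and $M_d$ to be bounded. It asserts that the origin is exponentially stable, and globally so if $U_d$ is radially unbounded. The last condition already follows from strong convexity.

Our task is to prove (a) and (b) from Assumption \ref{ass1} alone. The decay estimate written in \cite{source} corresponds to (c), which can fail under the hypotheses stated there (see Proposition \ref{counter}). For (c), we therefore add the following bounds.

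\begin{assumption}\label{ass2}
The matrices $M$, $M^{-1}$, $M_d$, $M_d^{-1}$, and $\nabla^2U_d$ are bounded on $\rea^n$. Moreover, with $g:=\dot v+W\nabla U_d$, there is a constant $c$ such that
\begin{equation}\label{gbound}
\norm{v}^2+\norm{g}^2\leq cP\quad\text{on }\rea^{2n}.
\end{equation}
\end{assumption}

\section{Proving the ES property}\label{main}
For $E>0$, let $\Omega_E:=\{x\mid H_d(x)\leq E\}$.

\begin{theorem}\label{thm}
Let the system \eqref{sys} satisfy Assumption \ref{ass1}.
\begin{itemize}
\item[(i)] For each $E>0$, there are $k_E\geq1$ and $\lambda_E>0$ with which \eqref{es} holds for all $x(0)\in\Omega_E$. In particular, the origin is exponentially stable.
\item[(ii)] The origin is exponentially stable in the large.
\item[(iii)] If Assumption \ref{ass2} also holds, the origin is globally exponentially stable with uniform constants.
\end{itemize}
\end{theorem}

\begin{proof}
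Write $O(v)$ for any product of a continuous matrix function of $x$ with $v$. Apart from the potential force, each term of $\dot p$ has a factor $p=Mv$, so $\dot p=-M_dM^{-1}\nabla U_d+O(v)$. Now differentiate $w=M^{-1}p+\nabla U_d$. The terms in which the derivative falls on $q$ have a factor $\dot q=v$. Hence,
\begin{equation*}
\dot w=M^{-1}\dot p+O(v)=-W\nabla U_d+O(v).
\end{equation*}
Since $\nabla U_d=w-v$, there is a continuous matrix $N(x)$ such that
\begin{equation}\label{filter}
\dot w=-Ww+Nv.
\end{equation}

\emph{Part (i).} On $\Omega_E$, strong convexity bounds $q$, hence $M_d(q)$, hence $p$. Thus, $\Omega_E$ is a compact neighborhood of the origin. By \eqref{balance}, solutions that start in it remain there and exist for all $t\geq0$. As $W\succ0$ and $D_c\succ0$, compactness provides $a>0$ and then $\kappa>0$ such that, on $\Omega_E$,
\begin{equation}\label{consts}
W\succeq aI_n,\qquad a\norm{v}^2+\tfrac1a\norm{Nv}^2\leq\kappa P.
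\end{equation}
On the same set,
\begin{equation}\label{equiv}
H_d\asymp\norm{x}^2\asymp\norm{v}^2+\norm{w}^2.
\end{equation}
Indeed, $\nabla^2U_d$ lies between two positive multiples of $I_n$ on any ball, which gives $U_d\asymp\norm{q}^2\asymp\norm{\nabla U_d}^2$. The inertia matrices and their inverses are bounded on $\Omega_E$, which gives $p^\top M_d^{-1}p\asymp\norm{p}^2\asymp\norm{v}^2$. Finally, $(v,\nabla U_d)\mapsto(v,w)$ is a fixed invertible linear map.

Take
\begin{equation}\label{V}
V:=\kappa H_d+\norm{w}^2.
\end{equation}
From \eqref{balance}, \eqref{filter}, \eqref{consts}, and $2w^\top Nv\leq a\norm{w}^2+\frac1a\norm{Nv}^2$, we get
\begin{equation}\label{Vdot}
\begin{aligned}
\dot V&=-\kappa P-2w^\top Ww+2w^\top Nv\\
&\leq-a\left(\norm{v}^2+\norm{w}^2\right).
\end{aligned}
\end{equation}
By \eqref{equiv}, $V\asymp\norm{v}^2+\norm{w}^2$, so $\dot V\leq-2\lambda_EV$ for some $\lambda_E>0$. Therefore, $e^{2\lambda_Et}V$ is nonincreasing, and $V\asymp\norm{x}^2$ yields \eqref{es}.

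\emph{Part (ii).} Every bounded set lies in some $\Omega_E$. By (i), there is a time $T$ at which all solutions starting in $\Omega_E$ are in $\Omega_1$. Applying (i) on $\Omega_E$ up to time $T$, and on $\Omega_1$ afterwards, gives
\begin{equation*}
\norm{x(t)}\leq k_1k_Ee^{\lambda_1T}e^{-\lambda_1t}\norm{x(0)}\quad\text{for all }t\geq0.
\end{equation*}
The rate $\lambda_1$ does not depend on $E$.

\emph{Part (iii).} By \eqref{filter}, $Nv=g+(\nabla^2U_d+W)v$. Hence, Assumption \ref{ass2} makes \eqref{consts} and \eqref{equiv} valid on all of $\rea^{2n}$, and the constants obtained in (i) do not depend on $E$.
\end{proof}

\begin{remark}
Expanding $\norm{w}^2$ reveals the cross term $v^\top\nabla U_d$ of \cite{haraux,ecc,source}. The saving comes from leaving the square intact. Then $V$ is positive definite for every $\kappa>0$, and its derivative is read off from \eqref{filter}.
\end{remark}

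\begin{remark}
If $\nabla^2U_d\succeq mI_n$ holds only for $\norm{q}\leq\rho$, the origin is still exponentially stable. It suffices to run the proof of (i) on $\Omega_E\cap\{\norm{q}\leq\rho\}$ with $E<m\rho^2/2$. This set is forward invariant because $U_d>E$ when $\norm{q}=\rho$.
\end{remark}

For tuning purposes, the rate can be made explicit. Strong convexity gives
\begin{equation*}
U_d\leq q^\top\nabla U_d-\frac m2\norm{q}^2\leq\frac{\norm{\nabla U_d}^2}{2m}\leq\frac{\norm{v}^2+\norm{w}^2}{m},
\end{equation*}
and, by \eqref{consts}, the kinetic energy is at most $\norm{v}^2/(2a)$. Hence, $V\leq(1+\frac{\kappa}{2a}+\frac\kappa m)(\norm{v}^2+\norm{w}^2)$. Together with \eqref{Vdot}, this establishes the next statement.

\begin{corollary}\label{cor}
Under Assumption \ref{ass1}, let $a,\kappa>0$ satisfy \eqref{consts} on $\Omega_E$. Then, Theorem \ref{thm}(i) holds with
\begin{equation}\label{rate}
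\lambda_E=\frac{a}{2+\kappa/a+2\kappa/m}.
\end{equation}
\end{corollary}

\section{On the uniformity of the constants}\label{uniform}
The proof of Theorem \ref{thm} does not depend on this section. Here, we show that part (iii) needs an extra hypothesis, and that Assumption \ref{ass2} asks for no more than the argument of \cite{source} does.

\subsection{A counterexample}
\begin{proposition}\label{counter}
Let $n=1$, $M=M_d=1$, $J_2=0$, $U_d=q^2/2$, and $D_d=1+q^2$. These data satisfy all the hypotheses of \cite[Theorem 1]{source}, but property (c) of Definition \ref{defes} fails.
\end{proposition}

\begin{proof}
The inertias are constant, $U_d$ is strongly convex and radially unbounded, and $D_d\geq1$. The system is
\begin{equation*}
\dot q=p,\qquad\dot p=-q-(1+q^2)p,
\end{equation*}
which is a fully actuated unit mass under state feedback. Start at $x(0)=(R,0)$ with $R>0$. As $H_d=\norm{x}^2/2$ does not increase, $|q|,|p|\leq R$ for all $t\geq0$. Moreover,
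\begin{equation*}
\frac{d}{dt}\left(p+q+\frac{q^3}{3}\right)=-q\geq-R.
\end{equation*}
Integration gives $q(t)^3\geq R^3-3R(t+1)$. If \eqref{es} held with $k$ and $\lambda$ independent of $R$, we would have
\begin{equation*}
k^3e^{-3\lambda t}\geq1-\frac{3(t+1)}{R^2}.
\end{equation*}
Letting $R\to\infty$ and then $t\to\infty$ gives a contradiction.
\end{proof}

\subsection{The bounds used in the original argument}
In our notation, the candidate of \cite{source} is $H_d+\epsilon v^\top\nabla U_d$. Its derivative equals $-Q(x,\nabla U_d)$, where
\begin{equation*}
Q(x,\xi):=\epsilon\,\xi^\top W\xi-\epsilon\,\xi^\top g+P-\epsilon\,v^\top\nabla^2U_d\,v.
\end{equation*}
This is the quadratic form of the matrix $\Upsilon_{\tt sym}(x)$ of \cite{source} at the vector $(\xi,\hat p)$, where the normalized momentum $\hat p$ satisfies $\norm{\hat p}^2=v^\top W^{-1}v$.\footnote{The upper left block is printed in \cite{source} as $\epsilon(\hat A\hat A^\top+\hat A^\top\hat A)$. Differentiation gives $\epsilon\hat A\hat A^\top=\epsilon W$, in agreement with \cite[Eq.~(30)]{ecc}. We use the latter value.} The argument there uses an upper bound $\beta_{\max}$ for $\nabla^2U_d$ and a lower bound $\mu>0$ for the eigenvalues of $\Upsilon_{\tt sym}$. The latter implies
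\begin{equation}\label{tacit}
Q(x,\xi)\geq\mu\left(\norm{\xi}^2+v^\top W^{-1}v\right)\quad\text{for all }\xi\in\rea^n.
\end{equation}
To conclude (c), that argument needs $\beta_{\max}$, $\epsilon$, and $\mu$ to be independent of $x$. Every such case is covered by Theorem \ref{thm}(iii).

\begin{proposition}
Let Assumption \ref{ass1} hold, and let $M$, $M^{-1}$, $M_d$, and $\nabla^2U_d$ be bounded. If \eqref{tacit} holds for all $x$ with fixed $\epsilon,\mu>0$, then Assumption \ref{ass2} holds.
\end{proposition}

\begin{proof}
At $p=0$, we have $v=g=0$ and $P=0$, so \eqref{tacit} gives $W\succeq(\mu/\epsilon)I_n$. Hence, $M_d^{-1}=M^{-1}W^{-1}M^{-1}$ is bounded. For general $x$, the choice $\xi=\frac12W^{-1}g$ gives
\begin{equation*}
P\geq\tfrac\epsilon4\,g^\top W^{-1}g+\mu\,v^\top W^{-1}v.
\end{equation*}
Since $W$ is bounded, \eqref{gbound} follows.
\end{proof}

\begin{remark}
If $M$ and $M_d$ are constant, then $g=M^{-1}(J_2-D_d)M_d^{-1}Mv$. In this case, Assumption \ref{ass2} holds as soon as $\nabla^2U_d$, $J_2$, $D_d$, and $D_d^{-1}$ are bounded.
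\end{remark}

\section{Concluding remarks and future work}\label{conclusion}
For a strongly convex potential and positive definite damping, the ES of \eqref{sys} follows from two identities: the power balance \eqref{balance} and the first-order equation \eqref{filter}. They give one rate of convergence for all trajectories. A prefactor independent of the initial condition requires more, and Assumption \ref{ass2} is sufficient.

We have not tried to optimize the rate \eqref{rate}. Replacing $w$ by $v+\gamma\nabla U_d$ and selecting $\gamma>0$ may lead to less conservative tuning rules.

\end{document}
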